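\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Remark}{\bf Remark}[section]
\newtheorem{Definition}{\bf Definition}[section]
\newtheorem{Theorem}{\bf Theorem}[section]
\newtheorem{Lemma}{\bf Lemma}[section]
\newtheorem{Property}{Property}[section]
\newtheorem{Assumption}{\bf Assumption}[section]
\newtheorem{ALemma}{\bf Lemma}
\renewcommand{\theALemma}{A.\arabic{ALemma}}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\LARGE \bf An Elementary Proof of Yan and Huang's Theorems on
Cooperative Robust Output Regulation of Discrete-Time Time-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the two main theorems of Yan and Huang on
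discrete-time linear multi-agent systems with known, constant and uniform input
and communication delays. The followers share a nominal model that is
stabilizable, has no eigenvalue outside the closed unit disc, and satisfies the
usual rank condition at the eigenvalues of the exosystem, which lie on the unit
circle. For output feedback the model is also detectable. The theorems state
that a distributed internal model controller can be tuned to give stability and
output regulation, robustly under small parameter perturbations, exactly when
the network has a spanning tree rooted at the leader. We first derive
regulation from stability by filtering the closed loop with the minimal
polynomial of the exosystem. We then obtain stability from one polynomial
division and one scalar inequality. No Riccati, Lyapunov or regulator equation
is used, and no theorem on time-delay systems is quoted.
\end{abstract}

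\section{INTRODUCTION}

In cooperative output regulation, a group of followers must track a reference
and reject disturbances, both produced by a leader, although each follower
hears only from its neighbors. One family of solutions estimates the state of
the leader and feeds it forward \cite{SuHuang}. Another places an internal
model \cite{Davison,FW} in every follower, and thereby tolerates uncertain
plant parameters \cite{SHH}.

The second design was carried over to networks with input and communication
delays by Lu and Huang \cite{LuHuang} in continuous time and by Yan and Huang
\cite{YH} in discrete time. Theorems 4.1 and 4.2 of \cite{YH} concern followers
with a common nominal model that is not exponentially unstable. They show that,
under the further assumptions listed in Section~\ref{result}, suitable state or
output feedback gains exist if and only if every follower can be reached from
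the leader. The constant delays may be arbitrarily long.

The proof in \cite{YH} imports its two substantial steps. That stability
implies regulation is taken from the theory of regulator equations with delay
in \cite{JSSC}; matrix equations of this kind also underlie the recent
delay-free treatment \cite{GS}. The stabilizing gain is taken from the theory
of truncated predictor feedback \cite[Lemma 10.2]{Zhou}, which rests on a
parametric Riccati equation, on estimates of its solution for small values of
the parameter, and on a stability analysis of the resulting delay equation.

We prove both theorems, with the same assumptions and the same control laws,
without these two theories. The central step is Lemma~\ref{scalar}. Shrink the
roots of an open-loop characteristic polynomial $f$ by a factor $\rho<1$,
multiply by $s^r$, where $r$ is the total delay, and divide by $f$. The
remainder gives the gain, and the quotient shows that this gain is stabilizing
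when $\rho$ is near $1$. The delay, the complex eigenvalues of the graph and
repeated poles on the unit circle are all handled by this one computation.

Several of the ideas involved are due to others. The closest earlier work on
the stabilization step is that of Lin \cite{Lin}, who stabilized a single
discrete-time plant with poles in the closed unit disc and any input delay. Our
gain is a multiple of a low-gain truncated predictor of the kind found in
\cite{Lin,Zhou}; what we contribute is the short proof that it works. The
reduction to single-input blocks goes back to Wonham \cite{Wonham}.
Frequency-domain arguments that treat graph eigenvalues as gain perturbations
appear in \cite{GML,QQC,Liu}. The first two concern undirected graphs, and the
third uses a Riccati gain for unknown delays below a plant-dependent bound.
Filtering a loop by the polynomial that annihilates the exogenous signal is the
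classical error-space idea \cite{FPE}. Triangularizing the graph matrix and
separating the observer error are standard steps, which we share with
\cite{SHH,LuHuang,YH}.

Section~\ref{prelim} recalls the problem, and Section~\ref{frame} reduces it to
nominal stability. Section~\ref{result} proves the theorems.
Section~\ref{example} revisits the example of \cite{YH}, and
Section~\ref{concl} concludes. Two known auxiliary facts are proved in the
Appendix.

{\bf Notation.} We write $\spec(A)$ for the set of eigenvalues of $A$, $\col$
for vertical stacking, $\otimes$ for the Kronecker product and $\mathbb{Z}^+$
for the nonnegative integers. A matrix is Schur if its eigenvalues have modulus
less than $1$. Two textbook facts from control theory are used \cite{Kailath}.
The first is the PBH test: $(A,B)$ is controllable (stabilizable) if and only
if no row vector $y\neq0$ satisfies $yA=sy$ and $yB=0$ with $s\in\mathbb C$
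(with $|s|\ge1$). The second is the controllable canonical form: in a suitable
basis, a controllable single-input pair with characteristic polynomial
$s^d+c_{d-1}s^{d-1}+\dots+c_0$ consists of the companion matrix with last row
$-(c_0,\dots,c_{d-1})$ and the vector $\col(0,\dots,0,1)$.

\section{PROBLEM FORMULATION AND PRELIMINARIES}\label{prelim}

\subsection{Graph}

The network is a digraph $\bar{\mathcal G}$ on the nodes $0,1,\dots,N$, where
$0$ is the leader. For $1\le i\le N$ and $0\le j\le N$, the weight $a_{ij}$ is
positive if there is an edge from $j$ to $i$ and is zero otherwise, with
$a_{ii}=0$. Define $H\in\R^{N\times N}$ by
\begin{equation}\label{H}
(H\phi)_i=\sum_{j=0}^N a_{ij}(\phi_i-\phi_j),\qquad \phi_0=0.
\end{equation}
Its eigenvalues, with multiplicity, are denoted by $\lambda_1,\dots,\lambda_N$.

\subsection{Problem Formulation}

As in \cite{YH}, the followers $i=1,\dots,N$ and the leader obey
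\begin{equation}\label{plant}
\begin{aligned}
x_i(t+1)&=\bar A_ix_i(t)+\bar B_iu_i(t-r_{con})+\bar E_iv(t),
 &\quad y_i(t)&=\bar C_ix_i(t),\\
v(t+1)&=Sv(t), & y_0(t)&=-Fv(t),
\end{aligned}
\end{equation}
with $x_i\in\R^n$, $u_i\in\R^m$, $y_i\in\R^p$ and $v\in\R^q$. A vector $w$
collects the deviations of all the matrices
$\bar A_i,\bar B_i,\bar C_i,\bar E_i$ from the nominal values $A,B,C,E$. The
input delay is $r_{con}\in\mathbb Z^+$, the communication delay is
$r_{com}\in\mathbb Z^+$, and $r=r_{con}+r_{com}$. The tracking errors are
$e_i=y_i-y_0$.

\begin{Definition}
A distributed control law solves the cooperative robust output regulation
problem if the closed loop has the two properties below.
\end{Definition}

\begin{Property}\label{P1}
For $w=0$ and $v=0$, it is exponentially stable.
\end{Property}

\begin{Property}\label{P2}
For all $w$ in some open neighborhood $W$ of $0$, and all initial conditions,
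every $e_i(t)$ tends to $0$ as $t\to\infty$.
\end{Property}

\section{A GENERAL FRAMEWORK}\label{frame}

Let $\alpha$ be the minimal polynomial of $S$. Fix any minimal $p$-copy
internal model of $S$, that is, a pair
\[
G_1=I_p\otimes\beta\in\R^{n_z\times n_z},\qquad G_2=I_p\otimes\sigma,
\]
where $(\beta,\sigma)$ is a controllable single-input pair and
$\det(sI-\beta)=\alpha(s)$. Put $e_{vi}=\sum_{j=0}^Na_{ij}(y_i-y_j)$. A symbol
without its follower index denotes the stacked vector, so that
$e_v=(H\otimes I_p)e$. With the convention $x_0=\xi_0=0$, the control laws in
the theorems of \cite{YH} are the following.

\noindent 1) State feedback:
\begin{equation}\label{sf}
\begin{aligned}
u_i(t)&=K_x\sum_{j=0}^Na_{ij}(x_i-x_j)(t-r_{com})+K_zz_i(t-r_{com}),\\
z_i(t+1)&=G_1z_i(t)+G_2e_{vi}(t).
\end{aligned}
\end{equation}

\noindent 2) Output feedback:
\begin{equation}\label{of}
\begin{aligned}
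u_i(t)&=K_1z_i(t-r_{com})+K_2\eta_i(t-r_{com}),\qquad
 \eta_i=\sum_{j=0}^Na_{ij}(\xi_i-\xi_j),\\
z_i(t+1)&=G_1z_i(t)+G_2e_{vi}(t),\\
\xi_i(t+1)&=A\xi_i(t)+Bu_i(t-r_{con})-LC\eta_i(t)+Le_{vi}(t).
\end{aligned}
\end{equation}

\begin{Remark}
The variables that follower $i$ stores at time $t$ are $z_i(t-r_{com})$ and
$\xi_i(t-r_{com})$. Updating them requires only the delayed measurement
$e_{vi}(t-r_{com})$.
\end{Remark}

With $x_c=\col(x,z)$ or $x_c=\col(x,z,\xi)$, either closed loop reads
\begin{equation}\label{cl}
x_c(t+1)=M_0(w)x_c(t)+M_1(w)x_c(t-r)+E_c(w)v(t),
\end{equation}
where the matrices are continuous in $w$. When $v=0$, the vector
$\col(x_c(t),\dots,x_c(t-r))$ evolves by a block companion matrix $M(w)$ with
characteristic polynomial $\det(s^{r+1}I-s^rM_0(w)-M_1(w))$. Thus
Property~\ref{P1} means that $M(0)$ is Schur, or equivalently that
\begin{equation}\label{char}
\chi(s):=\det\big(sI-M_0(0)-s^{-r}M_1(0)\big)\neq0\qquad\text{for }|s|\ge1.
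\end{equation}

\begin{Lemma}\label{imp}
Let $H$ be nonsingular. Under either \eqref{sf} or \eqref{of},
Property~\ref{P1} implies Property~\ref{P2}.
\end{Lemma}

\begin{Proof}
The set $W$ of those $w$ for which $M(w)$ is Schur is open and contains $0$.
Fix $w\in W$ and a solution of \eqref{cl}, and let $D$ be the forward shift on
sequences. We have $\alpha(D)v=\alpha(S)v=0$. Since \eqref{cl} has constant
coefficients, $\alpha(D)x_c$ therefore solves \eqref{cl} with $v=0$, and so
tends to zero. In particular, $\alpha(D)z\to0$.

Each scalar component $\epsilon$ of $e_v$ drives a block $\zeta$ of $z$ through
$D\zeta=\beta\zeta+\sigma\epsilon$. In the controllable canonical coordinates
of $(\beta,\sigma)$, this equation says that $\zeta_{j+1}=D\zeta_j$ for
$j<\deg\alpha$ and that $\alpha(D)\zeta_1=\epsilon$. Hence $\epsilon\to0$. It
follows that $e=(H^{-1}\otimes I_p)e_v\to0$.
\end{Proof}

\section{MAIN RESULT}\label{result}

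It remains to decide when \eqref{char} can be achieved. The assumptions are
those of \cite{YH}, in the same order.

\begin{Assumption}\label{Astab}
$(A,B)$ is stabilizable.
\end{Assumption}

\begin{Assumption}\label{Adet}
$(C,A)$ is detectable, that is, $(A^T,C^T)$ is stabilizable.
\end{Assumption}

\begin{Assumption}\label{Arank}
The matrix $\begin{pmatrix}A-sI&B\\ C&0\end{pmatrix}$ has full row rank at
every $s\in\spec(S)$.
\end{Assumption}

\begin{Assumption}\label{Atree}
Node $0$ is the root of a directed spanning tree of $\bar{\mathcal G}$, that
is, every follower is reachable from it.
\end{Assumption}

\begin{Assumption}\label{AS}
$|s|=1$ for every $s\in\spec(S)$.
\end{Assumption}

\begin{Assumption}\label{AA}
$|s|\le1$ for every $s\in\spec(A)$.
\end{Assumption}

In the next two lemmas, $r\in\mathbb Z^+$ is arbitrary and $\Lambda$ is any
finite set of complex numbers with positive real parts.

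\begin{Lemma}\label{scalar}
Let $f$ be a real monic polynomial of degree $d\ge1$ with all its roots in the
closed unit disc. There is a real polynomial $k$ of degree less than $d$ such
that
\[
f(s)+\lambda s^{-r}k(s)\neq0\qquad\text{for all }\lambda\in\Lambda,\ |s|\ge1.
\]
\end{Lemma}

\begin{Proof}
Write $f(s)=\prod_j(s-\mu_j)$. For $0<\rho<1$, put
$f_\rho(s)=\rho^df(s/\rho)=\prod_j(s-\rho\mu_j)$. If $|s|\ge1\ge|\mu|$, then
\[
|s-\rho\mu|^2-\rho|s-\mu|^2=(1-\rho)\big(|s|^2-\rho|\mu|^2\big)>0.
\]
Multiplying over the roots gives
\begin{equation}\label{dom}
|f_\rho(s)|>\rho^{d/2}|f(s)|\qquad\text{for }|s|\ge1.
\end{equation}

Fix $\nu$ with $0<\nu<2\re\lambda$ for all $\lambda\in\Lambda$, so that
$|1-\nu/\lambda|<1$. Define real polynomials $h$ and $k$ by division with
remainder:
\begin{equation}\label{div}
s^rf_\rho=hf+\nu k,\qquad \deg h=r,\quad\deg k<d.
\end{equation}
As $\rho\to1$ we have $f_\rho\to f$. The quotient depends linearly on the
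dividend, so $h\to s^r$ coefficientwise, and hence $s^{-r}h(s)\to1$ uniformly
on $|s|\ge1$. Since also $\rho^{d/2}\to1$, we can fix $\rho<1$ such that
\begin{equation}\label{test}
\Big|s^{-r}h(s)-\frac{\nu}{\lambda}\Big|\le\rho^{d/2}
\qquad\text{for all }\lambda\in\Lambda,\ |s|\ge1.
\end{equation}
By \eqref{div},
\[
\frac{\nu}{\lambda}\big(f+\lambda s^{-r}k\big)
=f_\rho-\Big(s^{-r}h-\frac{\nu}{\lambda}\Big)f .
\]
By \eqref{dom} and \eqref{test}, the first term on the right has strictly
larger modulus than the second whenever $|s|\ge1$.
\end{Proof}

\begin{Lemma}\label{gain}
Let $(A,B)$ be any real stabilizable pair with $\spec(A)$ in the closed unit
disc. There is a real matrix $K$ such that
\[
\det(sI-A-\lambda s^{-r}BK)\neq0\qquad
\text{for all }\lambda\in\Lambda,\ |s|\ge1.
\]
\end{Lemma}

\begin{Proof}
We use induction on the size of $A$, size zero being trivial. If $B=0$, then
$A$ is Schur and $K=0$ will do. Otherwise, choose a real vector $g$ with
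$Bg\ne0$. Take a basis whose first vectors span the $A$-invariant subspace
generated by $Bg$. Then
\[
A=\begin{pmatrix}A_1&*\\0&A_2\end{pmatrix},\qquad
B=\begin{pmatrix}*\\B_2\end{pmatrix},\qquad
Bg=\begin{pmatrix}b\\0\end{pmatrix},
\]
where $(A_1,b)$ is controllable and may be taken in canonical form. By the PBH
test $(A_2,B_2)$ is stabilizable, so the induction hypothesis provides a gain
$K'$ for it.

Apply Lemma~\ref{scalar} to $f(s)=\det(sI-A_1)$ to obtain
$k(s)=\sum_{j<d}k_js^j$, and put $\kappa=-(k_0,\dots,k_{d-1})$. For every
$c\in\mathbb C$, the matrix $A_1+cb\kappa$ is the companion matrix of $f+ck$.
With $K=(g\kappa,\ K')$, the product $BK$ is block upper triangular with
diagonal blocks $b\kappa$ and $B_2K'$. Therefore
\[
\det(sI-A-\lambda s^{-r}BK)
=\big(f(s)+\lambda s^{-r}k(s)\big)\det(sI-A_2-\lambda s^{-r}B_2K'),
\]
and neither factor vanishes for $\lambda\in\Lambda$ and $|s|\ge1$.
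\end{Proof}

\begin{Remark}
Multiplying a row of coefficients by $A_1$ amounts to multiplying the
polynomial by $s$ modulo $f$. So \eqref{div} gives
$\kappa=\nu^{-1}\kappa_\rho A_1^r$, where $A_1+b\kappa_\rho$ has characteristic
polynomial $f_\rho$. This is the truncated predictor form of \cite{Lin,Zhou}.
\end{Remark}

We now return to the network. Let
\[
A_c=\begin{pmatrix}A&0\\G_2C&G_1\end{pmatrix},\qquad
B_c=\begin{pmatrix}B\\0\end{pmatrix},
\]
so that $\spec(A_c)=\spec(A)\cup\spec(S)$.

\begin{Lemma}\label{facs}
For any digraph and any $K=(K_x,K_z)$, the function $\chi$ of the closed loop
under \eqref{sf} equals
\[
\chi_K(s):=\prod_{i=1}^N\det(sI-A_c-\lambda_is^{-r}B_cK).
\]
\end{Lemma}

\begin{Proof}
By \eqref{plant} and \eqref{sf},
\[
\chi(s)=\det\begin{pmatrix}
I_N\otimes(sI-A)-s^{-r}H\otimes BK_x&-s^{-r}I_N\otimes BK_z\\
-H\otimes G_2C&I_N\otimes(sI-G_1)\end{pmatrix}.
\]
Choose a complex matrix $T$ with $THT^{-1}$ triangular. Conjugate by
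$\diag(T\otimes I_n,T\otimes I_{n_z})$ and group the coordinates by the index
$i$. The result is block triangular, with diagonal blocks
\[
\begin{pmatrix}
sI-A-\lambda_is^{-r}BK_x&-s^{-r}BK_z\\
-\lambda_iG_2C&sI-G_1\end{pmatrix}.
\]
Moving the factor $\lambda_i$ from the lower left block to the upper right
block produces $sI-A_c-\lambda_is^{-r}B_cK$. The move preserves the
determinant: it is a similarity if $\lambda_i\neq0$, and if $\lambda_i=0$ both
matrices are block triangular with the same diagonal blocks.
\end{Proof}

\begin{Theorem}\label{T1}
Let Assumptions \ref{Astab}, \ref{Arank}, \ref{AS} and \ref{AA} hold, and let
$r_{con},r_{com}\in\mathbb Z^+$ be given. Then Assumption~\ref{Atree} is
necessary and sufficient for the existence of real gains $K_x,K_z$ with which
\eqref{sf} solves the cooperative robust output regulation problem.
\end{Theorem}

\begin{Proof}
Suppose that Assumption~\ref{Atree} holds. Every $\lambda_i$ has positive real
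part by Lemma~\ref{graph}. The pair $(A_c,B_c)$ is stabilizable by
Lemma~\ref{aug}, and $\spec(A_c)$ lies in the closed unit disc. So
Lemma~\ref{gain}, with $\Lambda=\spec(H)$, gives a $K$ such that
$\chi_K(s)\neq0$ for $|s|\ge1$. Property~\ref{P1} follows from
Lemma~\ref{facs}, and Property~\ref{P2} from Lemma~\ref{imp}.

Suppose that Assumption~\ref{Atree} fails. Some $\lambda_i$ is zero by
Lemma~\ref{graph}. For every $K$, the function $\chi_K$ then has the factor
$\det(sI-A_c)$, which vanishes on $\spec(S)$. By Assumption~\ref{AS},
condition \eqref{char} fails, and with it Property~\ref{P1}.
\end{Proof}

Output feedback adds one more product to the determinant.

\begin{Lemma}\label{faco}
For any digraph and any $K_1,K_2,L$, the closed loop under \eqref{of} has
\begin{equation}\label{chio}
\chi(s)=\chi_K(s)\prod_{i=1}^N\det(sI-A+\lambda_iLC),\qquad K=(K_2,K_1).
\end{equation}
\end{Lemma}

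\begin{Proof}
For $w=0$ and $v=0$, the error $\tilde x=\xi-x$ satisfies
\[
\tilde x(t+1)=(I_N\otimes A-H\otimes LC)\tilde x(t).
\]
Apart from a term in $\tilde x(t-r)$, the equations for $(x,z)$ are those
under \eqref{sf} with $(K_x,K_z)=(K_2,K_1)$. The closed loop is thus block
triangular in the coordinates $(x,z,\tilde x)$. Apply Lemma~\ref{facs} to the
first block, and triangularize $H$ in the second.
\end{Proof}

\begin{Theorem}\label{T2}
Let Assumptions \ref{Astab}--\ref{Arank}, \ref{AS} and \ref{AA} hold, and let
$r_{con},r_{com}\in\mathbb Z^+$ be given. Then Assumption~\ref{Atree} is
necessary and sufficient for the existence of real gains $K_1,K_2,L$ with which
\eqref{of} solves the cooperative robust output regulation problem.
\end{Theorem}

\begin{Proof}
Under Assumption~\ref{Atree}, choose $K=(K_2,K_1)$ as in the proof of
Theorem~\ref{T1}. Apply Lemma~\ref{gain} once more, to $(A^T,C^T)$ with delay
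$0$ and $\Lambda=\spec(H)$, and call the resulting gain $-L^T$. By
transposition, $\det(sI-A+\lambda_iLC)\ne0$ for $|s|\ge1$. Now \eqref{chio}
gives Property~\ref{P1}, and Lemma~\ref{imp} gives Property~\ref{P2}.

Without Assumption~\ref{Atree}, we saw that $\chi_K$ vanishes on $\spec(S)$ for
every $K$. By \eqref{chio}, Property~\ref{P1} fails for all gains.
\end{Proof}

\section{EXAMPLE}\label{example}

Inequality \eqref{test} is a stability test that can be checked by hand. The
example in \cite{YH} has $r=2$, $\spec(H)=\{1\}$, $C=(1,\ 0)$ and
\[
A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad
B=\begin{pmatrix}1\\1\end{pmatrix},\quad
S=G_1=\begin{pmatrix}\cos1&\sin1\\-\sin1&\cos1\end{pmatrix},\quad
G_2=\begin{pmatrix}0\\1\end{pmatrix}.
\]

\noindent (1) State feedback: The characteristic polynomial of $A_c$ is
$f(s)=(s-1)^2(s^2-2s\cos1+1)$. With $\nu=1$ and $\rho=0.89$, the division
\eqref{div} gives, to four decimals,
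\[
h(s)=s^2+0.3389s+0.1788,\qquad
k(s)=0.0496s^3-0.0727s^2+0.2119s-0.1788.
\]
For $|s|\ge1$ we have $|s^{-2}h(s)-1|<0.52<\rho^2$, so \eqref{test} holds.
Matching coefficients in $\det(sI-A_c-B_cK)=f+k$ yields
\[
K\approx(0.1292,\ -0.1788,\ -0.0659,\ -0.1597).
\]

\noindent (2) Output feedback: For the observer, take $f(s)=(s-1)^2$, delay $0$,
$\nu=0.5$ and $\rho=0.82$. Then $h=1$, and \eqref{test} reads $0.5\le0.82$.
Here $k(s)=0.72(s-1)+0.0648$, which corresponds to $L=\col(0.72,\ 0.0648)$.

These values of $K$ and $L$ agree with the ones printed in \cite{YH}, where
they come from two Riccati equations.

\section{CONCLUSION}\label{concl}

Both solvability theorems of \cite{YH} have been proved from textbook linear
algebra under their original assumptions. The minimal polynomial of the
exosystem turns stability into robust regulation, and a division with remainder
supplies both the feedback gain and the observer gain. The argument relies on
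the followers having one nominal model and one known constant total delay.

\section*{APPENDIX}

The following facts are known; see \cite[Lemma 1]{SuHuang} and
\cite[Lemma 1.37]{Huang}. We include proofs to keep the paper self-contained.

\begin{ALemma}\label{graph}
If Assumption~\ref{Atree} holds, every eigenvalue of $H$ has positive real
part. If it fails, $H$ is singular.
\end{ALemma}

\begin{Proof}
Suppose that it holds. Let $H\phi=\lambda\phi$ with $\phi\neq0$, and set
$\phi_0=0$. Among the nodes that maximize $|\phi_i|$, choose one, $i$, at the
least distance from node $0$, and scale $\phi$ so that $\phi_i=1$. By
\eqref{H}, $\re\lambda=\sum_{j=0}^Na_{ij}(1-\re\phi_j)$, a sum of nonnegative
terms. The predecessor $j$ of $i$ on a shortest path from $0$ has $a_{ij}>0$
and $|\phi_j|<1$, so its term is positive.

Suppose that it fails, and let $U\ne\emptyset$ be the set of followers that are
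not reachable from $0$. Then $a_{ij}=0$ whenever $i\in U$ and $j\notin U$,
including $j=0$. After reordering, $H$ is block triangular, and its diagonal
block indexed by $U$ has zero row sums.
\end{Proof}

\begin{ALemma}\label{aug}
Under Assumptions \ref{Astab} and \ref{Arank}, $(A_c,B_c)$ is stabilizable.
\end{ALemma}

\begin{Proof}
Let $|s|\ge1$, and let a row vector $(\phi,\psi)$ annihilate $A_c-sI$ and
$B_c$:
\[
\phi(A-sI)+\psi G_2C=0,\qquad \phi B=0,\qquad \psi(G_1-sI)=0.
\]
If $s\notin\spec(S)$, the third equation gives $\psi=0$. If $s\in\spec(S)$, the
first two equations and Assumption~\ref{Arank} give $\psi G_2=0$, and the third
again gives $\psi=0$ because $(G_1,G_2)$ is controllable. In both cases
Assumption~\ref{Astab} then forces $\phi=0$, and the PBH test applies.
\end{Proof}

\end{document}
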